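\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\argmin}{\mathop{\rm argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Risk-Averse Reinforcement Learning without Mini-Batches:\\
Structure of Multipattern Models and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

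\begin{document}
\maketitle

\begin{abstract}
For a finite-horizon Markov Decision Process with a nested law-invariant coherent risk measure, we characterize the multipattern models of Ruszczy\'nski and Zhang. If the kernels are nonatomic, the transition risks span exactly the $m$-fold products of conditional expectations, where $m$ is the degree of the risk measure as a polynomial in the probabilities. Such models are therefore special linear MDPs, and under the Average Value at Risk they have finitely many different kernels. We then show that learning requires neither the multipattern property nor mini-batches. Our $Q$-learning method observes one next state per step. It applies to every linear MDP, under every law-invariant coherent measure with bounded dual densities, and to every multipattern MDP with a mini-batch or spectral measure. For each such measure other than the expectation, its regret is $\Ot\big(d\,\chi^{H/2}\sqrt K\big)$, where $d$ is the number of features, $H$ the horizon, $K$ the number of episodes, and $\chi$ the largest second moment of a dual density. For each such measure we prove a matching lower bound for linear MDPs with large $d$ and $K$. A computationally tractable version of the method loses a factor $\sqrt d$.
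\end{abstract}

\section{Introduction}

We study a Markov Decision Process (MDP) with $H\ge2$ stages, a standard Borel (possibly finite) state space $\Xb$, and a finite action space $\Ab$. We write $z=(x,a)$ for a state--action pair and put $[1:H]=\{1,\dots,H\}$. At stage $h$, the pair $z$ costs $r_h(z)\in[0,1]$. If $h<H$, the next state is then drawn from a distribution $\Pb_h(z)$. The learner knows neither the costs nor the kernels, but is given $d$ features of every pair. The state space and the features may depend on the stage; we suppress this in the notation.

Policies are compared by a Markov risk measure \cite{Rus10}, in which a coherent measure of risk $\rho$ replaces the expectation at every step of dynamic programming. We ask whether the features and the data that suffice for the expected-value problem also suffice for the risk-averse one.

There are two obstacles. Risk is nonlinear in the probabilities, so one transition does not provide an unbiased regression target. For the same reason, $Q$-factors need not be linear in the features, even if the kernels are. Ruszczy\'nski and Zhang \cite{RZ26} meet the first obstacle with \emph{mini-batch} measures \cite{DR23}, which are estimated from $N$ simulated successors of every visited pair; see also \cite{PR26}. They meet the second by postulating that all transition risks are linear in the features. They call such models \emph{multipattern} MDPs, present them as a generalization of linear MDPs, and prove the regret bound $\Ot\big(d^{3/2}HN^{H-1}\sqrt K\big)$.

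We show that this postulate is much more restrictive than it appears. For nonatomic kernels, and for all kernels if $N=2$, a multipattern MDP \emph{is} a linear MDP, whose features must in addition contain products of transition probabilities. We then overcome both obstacles without a simulator, in linear and multipattern MDPs alike. This determines the minimax regret of linear MDPs, up to logarithmic factors, for each law-invariant coherent risk measure with bounded dual densities other than the expectation.

For risk-neutral linear MDPs, regret bounds were proved by Jin et al.\ \cite{Jin20} and Zanette et al.\ \cite{Zan20}, and the minimax rate $d\sqrt{H^3K}$ was attained by He et al.\ \cite{He23}. Tabular problems with nested risk were treated by Du et al.\ \cite{Du23} for the Average Value at Risk (AVaR), by Xu et al.\ \cite{Xu23} for optimized certainty equivalents, and by Liang and Luo \cite{LL23} for Lipschitz measures. The first of these papers shows that exponential growth in $H$ is unavoidable for AVaR.

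With function approximation, the results known to us concern special measures or use simulation. Fei et al.\ \cite{Fei21} treat the entropic measure. Chen et al.\ \cite{Chen24a} treat nested AVaR when the whole kernel belongs to a known low-dimensional family, and prove a lower bound for that case. Lam et al.\ \cite{Lam23} allow general coherent measures, but simulate many successors of every visited pair. Regression of distribution functions was applied to static risk measures in \cite{Chen24b}; the bound given there for linear MDPs requires discretized rewards. A different closure property, which singles out moments in distributional reinforcement learning, is characterized in \cite{Row19,Cho25}.

Section \ref{s:risk} introduces the characteristics of a risk measure that enter our results. Section \ref{s:multi} describes the structure of multipattern MDPs and isolates a property that they share with linear MDPs. Section \ref{s:method} presents the method, explains why it works, and states the regret bound. Section \ref{s:lower} gives the lower bound. The proofs of the theorems are collected in the Appendix.

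\section{Markov risk measures and their characteristics}
\label{s:risk}

\subsection{Risk-averse dynamic programming}

Let $\rho$ be a law-invariant coherent measure of risk on the bounded random costs of a nonatomic probability space. Thus $\rho$ is convex, monotone, translation equivariant, and positively homogeneous. The transition risk mapping is $\sigma(P,V)=\rho\big(V(Y)\big)$, where $Y\sim P$. A deterministic Markov policy $\pi$ is evaluated by
\[
Q_h^\pi(z)=r_h(z)+\sigma\big(\Pb_h(z),V_{h+1}^\pi\big),\qquad V_h^\pi(x)=Q_h^\pi(x,\pi_h(x)),\qquad h\in[1:H].
\]
Here and below, the $\sigma$-term is null for $h=H$. The optimal functions $Q_h^\star$ and $V_h^\star$ satisfy the same equations with $V_h^\star(x)=\min_aQ_h^\star(x,a)$; see \cite{Rus10}.

In episode $k\in[1:K]$, where $K\ge2$, the learner receives a state $x_1^k$ and selects a policy $\pi_k$. It then observes one trajectory $z_h^k=(x_h^k,a_h^k)$, $h\in[1:H]$, with its costs. We define
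\[
\text{Regret}(K)=\sum_{k=1}^K\big[V_1^{\pi_k}(x_1^k)-V_1^\star(x_1^k)\big].
\]

\subsection{Distortions, dual densities, and the degree}

By Kusuoka's theorem \cite{Kus01,JST06}, a set $\varGamma$ of concave nondecreasing functions on $[0,1]$ exists, with $\gamma(0)=0$ and $\gamma(1)=1$, such that
\begin{equation}
\label{kusuoka}
\rho(X)=\sup_{\gamma\in\varGamma}\int_0^\infty\gamma\big(\Pb\{X>t\}\big)\,dt,\qquad X\ge0.
\end{equation}
The measure is \emph{spectral} if one function $\gamma$ suffices. We set
\[
g(p)=\sup_{\gamma\in\varGamma}\gamma(p),\qquad c=\sup_{p>0}\frac{g(p)}{p},\qquad \chi=\sup_{\gamma\in\varGamma}\int_0^1\gamma'(u)^2\,du .
\]
The number $g(p)$ is the risk of a unit cost incurred with probability $p$.

\emph{We assume throughout that $c<\infty$}, which means that the dual densities of $\rho$ are bounded. Then $g$ and all $\gamma\in\varGamma$ are $c$-Lipschitz. Also $1\le\chi\le c$, and $\chi=1$ only for the expectation.

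The integral in \eqref{kusuoka} is the scalar product of $\gamma'$ and the decreasing rearrangement of $X$. The Hardy--Littlewood and Cauchy--Schwarz inequalities therefore give, for any $U$ uniform on $[0,1]$,
\begin{equation}
\label{L2}
\Eb\big[\gamma'(U)X\big]\le\rho(X)\le\sqrt{\chi\,\Eb[X^2]},\qquad\gamma\in\varGamma,\quad X\ge0 .
\end{equation}
For $p\le q$, concavity yields $\gamma(q)\ge\gamma(p)+(q-p)(1-\gamma(p))$. The right-hand side is nondecreasing in $\gamma(p)$, and thus
\begin{equation}
\label{slope}
g(q)-g(p)\ge(q-p)\big(1-g(p)\big),\qquad 0\le p\le q\le1 .
\end{equation}

For $v\in\Rb^n$, let $\rho_v(p)$ be the risk of a cost taking the values $v_1,\dots,v_n$ with probabilities $p_1,\dots,p_n$. The \emph{degree} of $\rho$ is the least $m$ such that every $\rho_v$ is a polynomial of degree at most $m$ on the simplex. It is infinite if no such $m$ exists. The usual examples are the following.
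\begin{itemize}
\item AVaR at level $\alpha\in(0,1)$ is spectral, with $g(p)=\min\{p/\alpha,1\}$ and $c=\chi=1/\alpha$. Its degree is infinite.
\item The mean--semideviation measure with weight $\varkappa\in(0,1]$ has $g(p)=p+\varkappa p(1-p)$, $c=1+\varkappa$, and $\chi=1+\varkappa^2/4$. Its degree is infinite.
\item A mini-batch measure is the expected value of a law-invariant coherent base measure, applied to the empirical distribution of $N$ independent copies $X^1,\dots,X^N$. Its degree is at most $N$. As it does not exceed $\Eb\max_jX^j$, we have $g(p)\le1-(1-p)^N$, $c\le N$, and $\chi\le N^2/(2N-1)$.
\item The mini-batch measure $(1-\varkappa)\Eb X+\varkappa\,\Eb\max_jX^j$, with $\varkappa\in(0,1]$, is spectral. It has degree $N$ and $\chi=1+\varkappa^2(N-1)^2/(2N-1)$.
\end{itemize}

\section{The structure of multipattern Markov decision processes}
\label{s:multi}

Let $\varphi:\Xb\times\Ab\to\Rb^d$ be a bounded Borel feature map with linearly independent coordinates, and let $\Fc$ be their span. By John's ellipsoid theorem, after a change of basis we have
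\begin{equation}
\label{john}
\|\varphi(z)\|\le1\quad\text{for all }z,\qquad\|\nu\|\le\sqrt d\,\sup_z\big|\varphi(z)^\top\nu\big|\quad\text{for all }\nu\in\Rb^d .
\end{equation}
We always assume that $r_h=\varphi^\top\theta_h$, with unknown $\theta_h$.

\begin{definition}
{\rm The model is a \emph{linear MDP} if $z\mapsto\Pb_h(B\,|\,z)$ belongs to $\Fc$ for all $h<H$ and all Borel sets $B$. It is a \emph{multipattern MDP} if $z\mapsto\sigma(\Pb_h(z),V)$ belongs to $\Fc$ for all $h<H$ and all bounded Borel functions $V$.}
\end{definition}

The definition in \cite{RZ26} also requires features in the simplex and coefficients that are coherent in $V$. We do not need these conditions.

\subsection{The span of the transition risks}

Fix a stage and write $P_z=\Pb_h(z)$. With $V$ and $f_i$ ranging over bounded Borel functions, let
\[
\Lc=\operatorname{span}\big\{z\mapsto\sigma(P_z,V)\big\},\qquad
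\Uc_m=\operatorname{span}\big\{z\mapsto(P_zf_1)\cdots(P_zf_m)\big\}.
\]
The spaces $\Uc_m$ increase with $m$, and we denote their union by $\Uc_\infty$. Linearity means $\Uc_1\subset\Fc$, and the multipattern property means $\Lc\subset\Fc$.

\begin{theorem}
\label{t:structure}
Let $\rho$ have degree $m\le\infty$. Suppose that all $P_z$ are nonatomic, or that $m\le2$. If one of the spaces $\Lc$ and $\Uc_m$ is finite-dimensional, then
\[
\Lc=\Uc_m .
\]
Consequently, under this assumption, a multipattern MDP is a linear MDP with the same features. If $m\ge d$, it has at most $d$ different distributions $P_z$ at each stage.
\end{theorem}

For AVaR and for the mean--semideviation measure, a nonatomic multipattern model thus merely divides the state--action pairs into $d$ groups with identical transitions.

For polynomial measures, the theorem counts the patterns. Let $P_z=\sum_{i=1}^r\psi_i(z)\mu_i$, where the $\mu_i$ are linearly independent nonatomic distributions and $\psi$ ranges over the simplex. This is a linear MDP with $r$ features, but $\dim\Lc=\binom{r+m-1}{m}$. Under AVaR, no finite number of patterns suffices even for $r=2$.

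In the finite setting of \cite{RZ26}, Theorem \ref{t:structure} covers $N=2$. For larger batches, the kernels still have low rank.

\begin{proposition}
\label{p:finite}
In a multipattern MDP with a finite state space and a mini-batch measure of size $N$, we have $\dim\Uc_1\le2Ne^Nd$.
\end{proposition}

Both results are proved in Appendix \ref{s:structure}.

\subsection{Models with a link}

The multipattern property applies in particular to indicator functions, for which $\sigma(P_z,\mathbf 1_B)=g(P_z(B))$. The event $\{Y\in B\}$ therefore follows a generalized linear model, which can be fitted from one observation per pair. This motivates our next concept.

\begin{definition}
\label{d:link}
{\rm A nondecreasing $1$-Lipschitz function $G:[0,1]\to[0,1]$ is a \emph{link with constant $\kappa$} if
\begin{itemize}
\item[(a)] $z\mapsto G\big(\Pb_h(B\,|\,z)\big)$ belongs to $\Fc$ for all $h<H$ and all Borel sets $B$;
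\item[(b)] $|\gamma(p)-\gamma(q)|\le\kappa\,|G(p)-G(q)|$ for all $\gamma\in\varGamma$ and $p,q\in[0,1]$.
\end{itemize}}
\end{definition}

Taking $p=0$ and $q=1$, we see that $\kappa\ge1$.

\begin{proposition}
\label{p:link}
The following models have a link that depends only on $\rho$:
\begin{itemize}
\item[\rm(i)] every linear MDP, with $G(p)=p$ and $\kappa=c$;
\item[\rm(ii)] every multipattern MDP with a spectral measure, with $G=g/c$ and $\kappa=c$;
\item[\rm(iii)] every multipattern MDP with $g(\frac12)<1$, with $G(p)=\frac{1+g(p)-g(1-p)}{2c}$ and $\kappa=\frac{2c^2}{1-g(1/2)}$.
\end{itemize}
\end{proposition}
\begin{proof}
Cases (i) and (ii) are immediate. In case (iii), condition (a) follows by using $V=\mathbf 1_{\Xb}$, $\mathbf 1_B$, and $\mathbf 1_{\Xb\setminus B}$. By \eqref{slope}, the slope of $G$ is at least $(1-g(\frac12))/(2c)$ on $[0,\frac12]$. By symmetry, the same holds on $[\frac12,1]$. As every $\gamma$ is $c$-Lipschitz, (b) follows.
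\end{proof}

Every mini-batch measure has $g(\frac12)\le1-2^{-N}$, so case (iii) covers all of them. By Theorem \ref{t:structure}, case (i) covers all nonatomic multipattern models. The only multipattern models left out are those with atoms and a non-spectral measure satisfying $g(\frac12)=1$.

\section{The method}
\label{s:method}

From now on, the model has a known link $G$. We write $\varphi_h^\tau=\varphi(z_h^\tau)$ and
\[
\Lambda_h^k=I+\sum_{\tau<k}\varphi_h^\tau(\varphi_h^\tau)^\top,\qquad
\hat\theta_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\varphi_h^\tau\,r_h(z_h^\tau).
\]
We also put $R_h=H-h$, $J=\lceil\log_2K\rceil$, and $M=2^J$.

\subsection{The threshold $Q$-learning algorithm}

We extend $G$ to $\Rb$ with slope $1$ outside $[0,1]$, and let $\varPhi$ be the convex conjugate of $p\mapsto\int_0^pG$. The function $\varPhi$ is finite and $1$-strongly convex, and $p\in\partial\varPhi(G(p))$ for all $p$.

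Given $V:\Xb\to[0,1]$ and a threshold $t\in[0,1]$, we regress the event that $V$ exceeds $t$:
\begin{equation}
\label{regression}
\hat\nu_h^k(V,t)=\argmin_{\nu\in\Rb^d}\ \sum_{\tau<k}\Big[\varPhi\big(\nu^\top\varphi_h^\tau\big)-\mathbf 1\{V(x_{h+1}^\tau)>t\}\,\nu^\top\varphi_h^\tau\Big]+\frac12\|\nu\|^2 .
\end{equation}
For a linear MDP, this is ridge regression. Let $\hat w_h^k(V)$ be the array of the $M$ averages of $\hat\nu_h^k(V,\cdot)$ over the intervals $[\frac{i-1}M,\frac iM]$. For an array $w=(w_1,\dots,w_M)$ of vectors in $\Rb^d$, we use the norm $\|w\|_\Lambda=\frac1M\sum_i\sqrt{w_i^\top\Lambda w_i}$.

An array is converted into a risk estimate at $J+1$ resolutions. Let $G^-(u)$ be the smallest $p\in[0,1]$ minimizing $|G(p)-u|$. At level $j\in[0:J]$, we split $[1:M]$ into $2^j$ consecutive blocks $T$ of equal length, denote the block averages of $w$ by $w_T$, and set
\[
s_j=\sup_{\gamma\in\varGamma}\ 2^{-j}\sum_T\gamma\Big(G^-\big(\varphi(z)^\top w_T\big)\Big).
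\]
Each level is allowed to correct the previous one by at most $2^{-j}$:
\begin{equation}
\label{clip}
q_0=s_0,\qquad q_j=\Proj_{[q_{j-1}-2^{-j},\;q_{j-1}+2^{-j}]}(s_j),\qquad\varPsi(z,w)=q_J .
\end{equation}
Our $Q$-factors are nonlinear in the features. They have the form
\begin{equation}
\label{Qform}
Q_h[\theta,w,A](z)=\Proj_{[0,R_h+1]}\Big(\varphi(z)^\top\theta+R_h\big(\varPsi(z,w)-\tfrac1M\big)-(R_h+1)\kappa\beta\sqrt{\varphi(z)^\top A\varphi(z)}\Big),
\end{equation}
with a parameter $\beta\ge\sqrt d$. As $R_H=0$, no array is needed at the last stage.

\begin{algorithm}
\For{episode $k\leftarrow1$ \KwTo $K$}{
Receive $x_1^k$\;
\For{stage $h\leftarrow H$ \KwTo $1$}{
$Q_h^k\leftarrow Q_h\big[\hat\theta_h^k,\ \hat w_h^k(V_{h+1}^k/R_h),\ (\Lambda_h^k)^{-1}\big]$ (without the array if $h=H$)\;
$V_h^k(\cdot)\leftarrow\min_aQ_h^k(\cdot,a)$\;
}
\For{stage $h\leftarrow1$ \KwTo $H$}{
Take $a_h^k\in\argmin_aQ_h^k(x_h^k,a)$; observe the cost and, if $h<H$, one next state\;
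}
}
\caption{Risk-Averse Threshold $Q$-Learning}
\label{a:basic}
\end{algorithm}

The solution of \eqref{regression} changes only when $t$ crosses an observed value, so at most $k$ strongly convex problems are solved per stage. By \eqref{kusuoka}, each $s_j$ is the risk of the discrete distribution whose tail probabilities are the sorted numbers $G^-(\varphi(z)^\top w_T)$. The $Q$-factors are needed at visited states only. Hence the number of regressions and of evaluations of $\rho$ is polynomial in $K$, $H$, and $|\Ab|$.

\subsection{Globally optimistic policy selection}

A sharper bound is obtained by replacing the bonus with the global optimism of Zanette et al.\ \cite{Zan20}. In episode $k$, we consider parameters $(\vartheta_h,w_h)_{h\in[1:H]}$ in which every vector has norm at most $\sqrt d$. They define $Q_h=Q_h[\vartheta_h,w_h,0]$ and $V_h=\min_aQ_h(\cdot,a)$. We call them \emph{admissible} if
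\begin{equation}
\label{admissible}
\big\|\vartheta_h-\hat\theta_h^k\big\|_{\Lambda_h^k}\le\sqrt d\quad(h\le H),\qquad
\big\|w_h-\hat w_h^k(V_{h+1}/R_h)\big\|_{\Lambda_h^k}\le\beta\quad(h<H).
\end{equation}
The \emph{global version} selects admissible parameters minimizing $V_1(x_1^k)$, calls the resulting functions $Q_h^k$ and $V_h^k$, and acts greedily. The admissible set is compact; if it is empty, any policy is used. This optimization problem is nonconvex, and we make no claim about its tractability.

\subsection{The mechanism of the regret bound}

We first explain the argument informally. For a fixed $V$, each regression \eqref{regression} has an error of order $\sqrt d$ in the norm of $\Lambda_h^k$. Condition (b) of Definition \ref{d:link} transfers this accuracy to the risk. No unbiased observation of the risk itself is required.

The difficulty is that $V_{h+1}^k$ depends on the data through $Md\ge Kd$ parameters. A union bound at a single scale, as in \cite{Jin20,RZ26}, does not give a $\sqrt K$ rate. Two facts repair this. Owing to \eqref{clip}, the value function is determined to relative accuracy $2^{-j}$ by about $2^j$ vectors. Moreover,
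\[
\int_0^1\big(\mathbf 1\{V(y)>t\}-\mathbf 1\{V'(y)>t\}\big)^2\,dt=|V(y)-V'(y)|,
\]
so a correction of size $2^{-j}$ creates noise with variance of order $2^{-j}$ only. The two factors cancel. In a chaining argument \cite{Dud67}, each of the $J$ resolutions then costs as much as one $d$-dimensional regression.

Finally, we propagate the errors through the stages in mean square. By \eqref{L2}, each stage multiplies them by at most $\sqrt\chi$.

\begin{theorem}
\label{t:main}
There is an absolute constant $c_\beta$ with the following property. Suppose the model has a link with constant $\kappa$. Let $\delta\in(0,1)$ and $\ell=\ln(2\kappa dKH/\delta)$. Set $\beta=c_\beta\sqrt d\,\ell^{3/2}$ in the global version, or $\beta=c_\beta d\,\ell^{3/2}$ in Algorithm \ref{a:basic}. Then, with probability at least $1-\delta$,
\[
\text{\rm Regret}(K)\le7\kappa\beta\,S_H(\chi)\sqrt{dK\ell},\qquad\text{where}\quad S_H(\chi)=\sum_{h=1}^H(H-h+1)\,\chi^{(h-1)/2}.
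\]
\end{theorem}

The proof is given in Appendix \ref{s:regret}.

For the expectation, $S_H(1)\le H^2$, and we recover the rates of \cite{Jin20,Zan20}. For every other measure, $S_H(\chi)\le\chi^{(H-1)/2}(1-\chi^{-1/2})^{-2}$. With constants depending only on $\rho$, the regret is then $\Ot\big(d\,\chi^{H/2}\sqrt K\big)$ for the global version and $\Ot\big(d^{3/2}\chi^{H/2}\sqrt K\big)$ for Algorithm \ref{a:basic}. This compares with \cite{RZ26} as follows.
\begin{itemize}
\item One successor is observed instead of $N$. Measures such as AVaR and mean--semideviation are treated exactly, rather than through their mini-batch versions.
\item The growth per stage falls from $c$ to $\sqrt\chi\le\sqrt c$. For the expected maximum of $N$ copies, it falls from $N$ to $N/\sqrt{2N-1}$. For the mixture with $N=2$ and $\varkappa=\frac12$, it falls from $1.5$ to $\sqrt{13/12}\approx1.04$.
\item A linear MDP with $r$ features is learned with $d=r$. By Theorem \ref{t:structure}, its multipattern representation may need $\binom{r+N-1}{N}$ features.
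\end{itemize}

\section{Optimality of the regret bound}
\label{s:lower}

The rate is optimal for each risk measure separately.

\begin{theorem}
\label{t:lower}
Let $\rho$ be any law-invariant coherent measure with $c<\infty$. Let $d\ge2H^2\ln(cH)+2$ and $K\ge2d^2c^{2H}$. For every learner, a linear MDP with at most $d$ features exists on which
\[
\Eb\big[\text{\rm Regret}(K)\big]\ge\frac d{240}\sqrt{\frac{\chi^{H-2}K}{c}} .
\]
\end{theorem}

Thus, for every such $\rho$ other than the expectation, and in this range of $d$ and $K$, the minimax regret of linear MDPs is $d\,\chi^{H/2}\sqrt K$, up to a constant depending on $\rho$ and a factor $\ln^2(dKH)$.

The proof, given in Appendix \ref{s:lowerproof}, yields two further facts. If the learner observes $N$ successors and continues from a uniformly chosen one, as in \cite{RZ26}, the bound is only divided by $\sqrt N$. In addition, the factor $\chi^{H/2}\sqrt K$ is necessary for multipattern MDPs as well. We do not determine the optimal power of $d$ in that smaller class.

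\appendix

\section{Analysis of the regret}
\label{s:regret}

For $h<H$ and a Borel function $V:\Xb\to[0,1]$, let $\nu_h(V,t)$ be the vector satisfying $G\big(\Pb_h(\{V>t\}\,|\,z)\big)=\varphi(z)^\top\nu_h(V,t)$ for all $z$. Let $w_h(V)$ be the array of its averages over the intervals $[\frac{i-1}M,\frac iM]$. By \eqref{john}, all these vectors and $\theta_h$ have norm at most $\sqrt d$.

The first lemma describes the aggregator \eqref{clip}.

\begin{lemma}
\label{l:aggregator}
{\rm(i)} For all $z$, $w$, and $\Lambda\succ0$,
\[
\big|\varPsi(z,w)-\sigma(\Pb_h(z),V)\big|\le\kappa\,\|w-w_h(V)\|_\Lambda\,\|\varphi(z)\|_{\Lambda^{-1}}+1/M .
\]
{\rm(ii)} If $\|w_T-w'_T\|\le\eta$ for all blocks $T$ of level $j$, then $|\varPsi(z,w)-\varPsi(z,w')|\le\kappa\eta+2(2^{-j}-2^{-J})$.
\end{lemma}
\begin{proof}
Put $f_\gamma=\gamma\circ G^-$. By Definition \ref{d:link}(b), this function is nondecreasing and $\kappa$-Lipschitz, and $f_\gamma\circ G=\gamma$ on $[0,1]$. With the nonincreasing function $u(t)=\varphi(z)^\top\nu_h(V,t)$, formula \eqref{kusuoka} reads
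\[
\sigma:=\sigma(\Pb_h(z),V)=\sup_\gamma\int_0^1f_\gamma(u(t))\,dt .
\]

Consider a dyadic interval of length $2^{-j}$. The value of $f_\gamma$ at the average of $u$ over it, and all values $f_\gamma(u(t))$ on it, lie between the values of $f_\gamma\circ u$ at the endpoints. The differences of the endpoint values sum to at most $1$. Hence $|s_j-\sigma|\le2^{-j}$ if $w=w_h(V)$. For a general $w$, the Lipschitz property gives $|s_j-\sigma|\le e+2^{-j}$, where $e=\kappa\|w-w_h(V)\|_\Lambda\|\varphi(z)\|_{\Lambda^{-1}}$.

The same bound holds for $q_j$, by induction. Indeed,
\[
q_j\le\max\{s_j,\,q_{j-1}-2^{-j}\}\le\sigma+e+2^{-j},
\]
and the lower estimate is symmetric. This proves (i).

In (ii), each of $s_0,\dots,s_j$ changes by at most $\kappa\eta$. So does $q_j$, because $q_i$ is the median of $s_i$ and $q_{i-1}\pm2^{-i}$. Finally, $|q_J-q_j|\le2^{-j}-2^{-J}$.
\end{proof}

We now introduce the noise of the regressions:
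\[
\varepsilon^\tau(V,t)=\mathbf 1\{V(x_{h+1}^\tau)>t\}-\Pb_h(\{V>t\}\,|\,z_h^\tau),\qquad
S_h^k(V,t)=\sum_{\tau<k}\varphi_h^\tau\,\varepsilon^\tau(V,t).
\]
We shall use the elementary inequality
\begin{equation}
\label{crude}
\Big\|\sum_{\tau<k}\varphi_h^\tau\,y_\tau\Big\|_{(\Lambda_h^k)^{-1}}^2\le\sum_{\tau<k}y_\tau^2,\qquad y_\tau\in\Rb .
\end{equation}

\begin{lemma}
\label{l:regression}
We have $\|\hat\theta_h^k-\theta_h\|_{\Lambda_h^k}\le\sqrt d$ and
\[
\big\|\hat\nu_h^k(V,t)-\nu_h(V,t)\big\|_{\Lambda_h^k}\le\sqrt d+\big\|S_h^k(V,t)\big\|_{(\Lambda_h^k)^{-1}} .
\]
Both estimators have norm at most $3\sqrt{dK}$.
\end{lemma}
\begin{proof}
The first claim follows from $\hat\theta_h^k-\theta_h=-(\Lambda_h^k)^{-1}\theta_h$.

The objective of \eqref{regression} is $1$-strongly convex in the norm of $\Lambda=\Lambda_h^k$. As $p\in\partial\varPhi(G(p))$, it has the subgradient $\nu-S_h^k(V,t)$ at $\nu=\nu_h(V,t)$. It has the subgradient $0$ at the minimizer $\hat\nu$. Therefore
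\[
\|\nu-\hat\nu\|_\Lambda^2\le\big\langle\nu-S_h^k(V,t),\,\nu-\hat\nu\big\rangle,
\]
and the Cauchy--Schwarz inequality gives the second claim. The last claim follows from \eqref{crude}.
\end{proof}

For $S:[0,1]\to\Rb^d$, put $|S|_k^2=\int_0^1\|S(t)\|^2_{(\Lambda_h^k)^{-1}}\,dt$. The next lemma applies a recursion of Dani et al.\ \cite{DHK08} to noise with values in $L^2[0,1]$. It is essential that $d$ and the confidence term enter additively.

\begin{lemma}
\label{l:increment}
Fix $h<H$, $\delta'\in(0,1)$, and $V,V':\Xb\to[0,1]$ with $\|V-V'\|_\infty\le\eta$. With probability at least $1-\delta'$, for all $k\in[1:K]$,
\[
\big|S_h^k(V,\cdot)-S_h^k(V',\cdot)\big|_k^2\le4\eta\big[d\ln(1+K)+2\ln(1/\delta')\big].
\]
\end{lemma}
\begin{proof}
Let $\varepsilon_k=\varepsilon^k(V,\cdot)-\varepsilon^k(V',\cdot)\in L^2[0,1]$. It has mean zero given the history up to $z_h^k$. Before centering, its squared norm is $|V(x_{h+1}^k)-V'(x_{h+1}^k)|$, and so $\|\varepsilon_k\|\le2\sqrt\eta$. Put
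\[
S_k=\sum_{\tau<k}\varphi_h^\tau\varepsilon_\tau,\qquad b_k=\|\varphi_h^k\|^2_{(\Lambda_h^k)^{-1}},\qquad m_k(t)=(\varphi_h^k)^\top(\Lambda_h^k)^{-1}S_k(t).
\]
The Sherman--Morrison formula, integrated over $t$, gives
\[
|S_{k+1}|_{k+1}^2-|S_k|_k^2=D_k+\frac{b_k}{1+b_k}\|\varepsilon_k\|^2,\qquad
D_k=\frac{2\langle m_k,\varepsilon_k\rangle-\|m_k\|^2}{1+b_k}.
\]
By Hoeffding's lemma, the conditional expectation of $\exp(D_k/8\eta)$ is at most
\[
\exp\Big(\frac{\|m_k\|^2}{8\eta(1+b_k)^2}-\frac{\|m_k\|^2}{8\eta(1+b_k)}\Big)\le1 .
\]
The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta'$, all partial sums of the $D_k$ are at most $8\eta\ln(1/\delta')$. It remains to note that $b_k/(1+b_k)\le\ln(1+b_k)$ and
\begin{equation}
\label{potential}
\sum_{k=1}^K\ln(1+b_k)=\ln\det\Lambda_h^{K+1}\le d\ln(1+K).
\end{equation}
\end{proof}

Let $\Vc_h$ consist of the functions $\min_aQ_h[\theta,w,A](\cdot,a)/(R_h+1)$, where $\theta$ and all $w_i$ have norm at most $3\sqrt{dK}$. We allow $0\preceq A\preceq I$ for Algorithm \ref{a:basic}, and $A=0$ for the global version. This class is deterministic. As $R_{h+1}+1=R_h$, Lemma \ref{l:regression} shows that every function regressed at stage $h$ belongs to $\Vc_{h+1}$.

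\begin{lemma}
\label{l:uniform}
Let $E$ be the event that $\|\hat w_h^k(V)-w_h(V)\|_{\Lambda_h^k}\le\beta$ for all $k\in[1:K]$, $h<H$, and $V\in\Vc_{h+1}$. If the absolute constant $c_\beta$ is large enough, then $\Pb(E)\ge1-\delta/2$.
\end{lemma}
\begin{proof}
Fix $h$ and $j\in[1:J]$, and let $\eta=2^{-j}$. By Lemma \ref{l:aggregator}(ii), two members of $\Vc_{h+1}$ differ by at most $\eta$ if
\[
\|\theta-\theta'\|\le\frac\eta{4\kappa},\qquad\|w_T-w'_T\|\le\frac\eta{4\kappa},\qquad\|A-A'\|_F\le\Big(\frac\eta{4\kappa\beta}\Big)^2,
\]
where $T$ ranges over the blocks of level $\min\{j+3,J\}$. We partition the parameter sets into cells of these diameters and pick one member from each cell. This gives an $\eta$-net $\Nc_j$ in $\|\cdot\|_\infty$ with
\[
\ln|\Nc_j|\le(2^{j+3}+1)\,d\ln\big(1+48\kappa M\sqrt{dK}\big)+d^2\ln\big(1+64\sqrt d\,\kappa^2\beta^2M^2\big).
\]
The last term is absent in the global version. Since $M\le2K$, we obtain $\ln|\Nc_j|\le2^jD$. Here $D=Cd\ell$ in the global version and $D=Cd^2\ell\,(1+\ln c_\beta)$ for Algorithm \ref{a:basic}, with an absolute constant $C\ge1$. We also set $\Nc_0=\{0\}$, and note that $S_h^k(0,\cdot)=0$.

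We apply Lemma \ref{l:increment} to all $h$, all $j$, and all pairs in $\Nc_j\times\Nc_{j-1}$ at distance at most $3\cdot2^{-j}$, using $\delta'=\delta\exp(-2^{j+1}D)/(2HJ)$. With probability at least $1-\delta/2$, all these squared increments are at most
\[
12\cdot2^{-j}\big[d\ell+2\ell+2^{j+2}D\big]\le81D .
\]

Take any $V\in\Vc_{h+1}$, with approximations $V^{(j)}\in\Nc_j$. By \eqref{crude}, the squared increment between $V$ and $V^{(J)}$ is at most $4K/M\le4$. The triangle inequality gives $|S_h^k(V,\cdot)|_k\le9J\sqrt D+2$. Jensen's inequality, Lemma \ref{l:regression}, and $J\le2\ell$ then yield
\[
\big\|\hat w_h^k(V)-w_h(V)\big\|_{\Lambda_h^k}\le\sqrt d+\big|S_h^k(V,\cdot)\big|_k\le21\,\ell\sqrt D .
\]
In both versions this is at most $\beta$, provided that $c_\beta\ge21\sqrt{C(1+\ln c_\beta)}$.
\end{proof}

\begin{lemma}
\label{l:optimism}
Let $e_h^k(z)=2(R_h+1)\big[\kappa\beta\|\varphi(z)\|_{(\Lambda_h^k)^{-1}}+1/M\big]$. On the event $E$, in both versions and for all $k$, $h$, and $z$,
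\[
V_1^k(x_1^k)\le V_1^\star(x_1^k)\qquad\text{and}\qquad r_h(z)+\sigma\big(\Pb_h(z),V_{h+1}^k\big)-Q_h^k(z)\le e_h^k(z).
\]
\end{lemma}
\begin{proof}
For $V_{h+1}$ with values in $[0,R_h]$, let $\bar Q_h=r_h+\sigma(\Pb_h(\cdot),V_{h+1})$. It has values in $[0,R_h+1]$, so the projection in \eqref{Qform} can only move its argument toward $\bar Q_h$. Lemma \ref{l:aggregator}(i) and positive homogeneity give, with $\Lambda=\Lambda_h^k$,
\begin{equation}
\label{backup}
\big|\varphi^\top\theta+R_h\varPsi(\cdot,w)-\bar Q_h\big|\le\Big(\|\theta-\theta_h\|_\Lambda+R_h\kappa\big\|w-w_h(V_{h+1}/R_h)\big\|_\Lambda\Big)\|\varphi\|_{\Lambda^{-1}}+\frac{R_h}M .
\end{equation}

In Algorithm \ref{a:basic}, the parenthesis is at most $(R_h+1)\kappa\beta$ on $E$. Thus $\bar Q_h-e_h^k\le Q_h^k\le\bar Q_h$. Backward induction and the monotonicity of $\sigma$ give $V_h^k\le V_h^\star$.

In the global version, we choose $\vartheta_h=\theta_h$ and $w_h=w_h(V_{h+1}/R_h)$, recursively from the last stage. On $E$, these parameters are admissible. They make the parenthesis null, so that $Q_h\le\bar Q_h$ and, by induction, $V_1\le V_1^\star$. The selected parameters give a value at $x_1^k$ that is no larger. For them, \eqref{admissible} and $E$ bound the parenthesis by $2(R_h+1)\kappa\beta$, which gives the second claim.
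\end{proof}

We can now complete the analysis. The mean-square recursion below plays the role of the change of measure in \cite{Du23,Xu23}.

\begin{proof}[Proof of Theorem \ref{t:main}]
Suppose $E$ occurs. Fix $k$ and let $W_h=(V_h^{\pi_k}-V_h^k)_+$, with $W_{H+1}=0$. Let $z$ consist of $x$ and the greedy action at $x$. Lemma \ref{l:optimism}, the subadditivity and monotonicity of $\sigma$, and \eqref{L2} give
\[
W_h(x)\le e_h^k(z)+\sigma\big(\Pb_h(z),W_{h+1}\big)\le e_h^k(z)+\sqrt{\chi\,\Pb_h(z)W_{h+1}^2}.
\]
Let $\Eb_k$ denote integration over a trajectory of $\pi_k$ started at $x_1^k$, with the earlier data fixed. By Minkowski's inequality,
\[
\big(\Eb_kW_h^2\big)^{1/2}\le\big(\Eb_k(e_h^k)^2\big)^{1/2}+\sqrt\chi\,\big(\Eb_kW_{h+1}^2\big)^{1/2}.
\]
By Lemma \ref{l:optimism}, the regret of episode $k$ is at most $W_1(x_1^k)$. We put $b_h^k=\|\varphi_h^k\|^2_{(\Lambda_h^k)^{-1}}\in[0,1]$, unroll the recursion, and sum over $k$. The Cauchy--Schwarz inequality and $M\ge K$ give
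\begin{equation}
\label{sum}
\text{Regret}(K)\le\sum_{h=1}^H2(R_h+1)\,\chi^{(h-1)/2}\bigg[\kappa\beta\Big(K\sum_{k=1}^K\Eb_kb_h^k\Big)^{1/2}+1\bigg].
\end{equation}

As $e^{-b}\le1-b/2$ on $[0,1]$, we have $\Eb_k\exp\big(\frac12\Eb_kb_h^k-b_h^k\big)\le1$. By Markov's inequality, with probability at least $1-\delta/2$, for all $h$,
\[
\sum_{k=1}^K\Eb_kb_h^k\le2\sum_{k=1}^Kb_h^k+2\ln(2H/\delta)\le6d\ell .
\]
The last step uses $b\le2\ln(1+b)$ and \eqref{potential}. Substitution into \eqref{sum} proves the theorem, because $2\sqrt6+2\le7$.
\end{proof}

\section{Analysis of the multipattern structure}
\label{s:structure}

We use the following theorem of Dvoretzky, Wald, and Wolfowitz \cite{DWW51}. Given finitely many nonatomic probability measures $P_z$ and measurable functions $\eta_1,\dots,\eta_n\ge0$ with sum $1$, a measurable partition $B_1,\dots,B_n$ exists such that $P_z(B_i)=P_z\eta_i$ for all $z$ and $i$.

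\begin{proof}[Proof of Theorem \ref{t:structure}]
We first show that $\Lc$ and $\Uc_m$ have the same restriction to every finite set $Z$ of state--action pairs. The restrictions are closed subspaces of $\Rb^Z$. By uniform approximation, it suffices to use simple functions $V$ and $f_i$.

Suppose $V$ takes the values $v_i$ on the sets $B_i$. Then $\sigma(P_z,V)=\rho_v\big(P_z(B_1),\dots,P_z(B_n)\big)$, which belongs to $\Uc_m$ if $m<\infty$. The space $\Uc_\infty$ is an algebra that contains the constants and separates different kernels. Its restriction to $Z$ therefore contains every function of $P_z$. In both cases, $\Lc|_Z\subset\Uc_m|_Z$.

For the converse, assume first that the kernels are nonatomic. Let $\alpha\in\Rb^Z$ be orthogonal to $\Lc|_Z$. Fix a finite $j\le m$ and functions $f_1,\dots,f_j$. We must show that
\[
\varDelta=\sum_{z\in Z}\alpha_z\prod_{i=1}^jP_zf_i=0 .
\]
Choose $v\in\Rb^n$ such that $\rho_v$ is not a polynomial of degree less than $j$. Let $p$ be in the relative interior of the simplex, and let $e\in\Rb^n$ have sum zero. For small $t\in\Rb^j$, the map $y\mapsto p+\sum_it_if_i(y)\,e$ has values in the simplex. The theorem quoted above provides a function $V$ that takes the values $v_1,\dots,v_n$ with the probability vector $p+\sum_it_i(P_zf_i)\,e$ under each $P_z$, $z\in Z$. Consequently,
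\begin{equation}
\label{identity}
\sum_{z\in Z}\alpha_z\,\rho_v\Big(p+\sum_{i=1}^jt_i(P_zf_i)\,e\Big)=0 .
\end{equation}

The function $\rho_v$ is continuous. Let $\rho_v^\epsilon$ be its convolution, in the affine hull of the simplex, with a smooth probability density of radius $\epsilon$. It is defined on the convex set $O_\epsilon$ of points at distance more than $\epsilon$ from the boundary. For $p\in O_\epsilon$ and small $t$, it also satisfies \eqref{identity}. Differentiating once in each $t_i$ at $t=0$, we get
\[
\varDelta\cdot\partial_e^j\rho_v^\epsilon(p)=0 .
\]
If $\varDelta\ne0$, all directional derivatives of order $j$ vanish on $O_\epsilon$, and $\rho_v^\epsilon$ is a polynomial of degree less than $j$ there. Letting $\epsilon\downarrow0$, we conclude the same for $\rho_v$, a contradiction. Hence $\Lc|_Z=\Uc_m|_Z$.

Now let $m\le2$, with arbitrary kernels. Then $g(p)=p+\varkappa p(1-p)$ for some $\varkappa$. As $g(p)-g(1-p)=2p-1$, every function $z\mapsto P_z(B)$ is in $\Lc$. If $m=2$, then $\varkappa\ne0$, since otherwise every $\gamma$ is the identity. So $P_z(B)^2$ is in $\Lc$ as well. For disjoint sets,
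\[
2P_z(B)P_z(B')=P_z(B\cup B')^2-P_z(B)^2-P_z(B')^2 .
\]
Expanding simple functions over a common partition, we again obtain $\Lc|_Z=\Uc_m|_Z$.

If one of the two spaces is finite-dimensional, choose a finite $Z$ on which its restriction is injective. Every member of the other space agrees on $Z$ with a unique member of the first. Using $Z\cup\{z\}$, we see that they agree at every $z$. One space therefore contains the other, and their restrictions to $Z$ coincide. Thus $\Lc=\Uc_m$, and in a multipattern MDP we have $\Uc_1\subset\Uc_m\subset\Fc$.

Finally, suppose that $m\ge d$ and that $d+1$ different kernels exist. Some $f$ has $d+1$ different integrals $P_zf$ under them. The functions $(P_zf)^i$, $i=0,\dots,d$, are then linearly independent members of $\Fc$, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:finite}]
The function $g$ is a polynomial of some degree $s\in[1:N]$, with leading coefficient $g_s\ne0$. For disjoint sets $B_1,\dots,B_s$,
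\[
\sum_{T\subset[1:s]}(-1)^{s-|T|}\,g\Big(\sum_{i\in T}P_z(B_i)\Big)=s!\,g_s\prod_{i=1}^sP_z(B_i).
\]
Hence this product belongs to $\Fc$. Consider any family of linearly independent kernels.

Let $B_1,\dots,B_s$ be a partition of $\Xb$, and keep the kernels that charge all its parts. For $y\in B_i$, the function $P_z(y)\prod_{j\ne i}P_z(B_j)$ is in $\Fc$. On the retained kernels, the functions $z\mapsto P_z(y)$, $y\in B_i$, thus span at most $d$ dimensions. It follows that at most $sd$ kernels are retained. A uniformly random partition retains a kernel with at least $s$ support points with probability at least $s!/s^s\ge e^{-s}$. The family therefore has at most $se^sd$ such kernels.

Suppose $r$ kernels remain. Their supports cover at least $r$ states, and each has fewer than $s$ points. We can successively select at least $r/s$ of them, each charging a state not charged by its predecessors. On these kernels and states, the matrix $\big[g(P_z(y))\big]$ is triangular with a positive diagonal. Its columns are restrictions of members of $\Fc$, so $r\le sd$. Altogether, the family has at most $s(e^s+1)d\le2Ne^Nd$ members.
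\end{proof}

\section{Construction of hard instances}
\label{s:lowerproof}

As in the AVaR examples of \cite{Du23,Chen24a}, we place a bandit problem at the end of an uncontrolled chain. To obtain the exact growth rate for every $\rho$, we let the state record the accumulated dual density, and we make the signal of the bandit proportional to it.

\begin{proof}[Proof of Theorem \ref{t:lower}]
The functions $\gamma'$ are nonincreasing and bounded by $c$. By Helly's selection theorem, a sequence approaching the supremum $\chi$ has a pointwise limit $\xi:[0,1]\to[0,c]$ along a subsequence. For $U$ uniform on $[0,1]$, \eqref{L2} gives
\begin{equation}
\label{xi}
\Eb\,\xi(U)=1,\qquad\Eb\big[\xi(U)X\big]\le\rho(X)\ \text{ for all }X\ge0,\qquad\Eb\,\xi(U)^2=\rho(\xi(U))=\chi .
\end{equation}

We round $\xi$ down. Let $\zeta=\exp\big(\lfloor H\ln\xi\rfloor/H\big)$ where $\xi\ge1/H$, and $\zeta=0$ elsewhere. Then $\zeta\le\xi$ and $\Eb[\xi\zeta]\ge e^{-1/H}(1-H^{-2})\chi$, so that
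\[
\mu:=\big(\Eb[\xi\zeta]\big)^{H-2}\ge\chi^{H-2}/6 .
\]
The products of at most $H-2$ values of $\zeta$ take at most $(H-2)(H\ln(cH)+1)+2\le H^2\ln(cH)$ different values.

Put $n=\lfloor d/2\rfloor$, $\Ab=\{0,1\}^n$, $p_0=1/(4c)$, and $\varDelta=n/\big(2\sqrt{p_0\mu K}\big)$. The condition on $K$ ensures that $\varDelta c^{H-2}\le1$. For each $\omega\in\{0,1\}^n$ we define a model.
\begin{itemize}
\item At stages $h<H$, the state is a pair $(\lambda,u)$, with cost $\xi(u)/c$. The initial state is $(1,\frac12)$.
\item At stages $h\le H-2$, every action leads to $(\lambda\zeta(U_h),U_h)$, with independent uniform $U_h$.
\item At stage $H-1$, action $a$ leads to a terminal state of cost $1$ with probability
\[
p=p_0\big(1+\varDelta\lambda\,\|a-\omega\|_1/n\big)\in[p_0,2p_0],
\]
and to a terminal state of cost $0$ otherwise.
\end{itemize}
The features are the indicators of the values of $\lambda$, the cost, and the products $\lambda a_i$, $i\in[1:n]$. They do not depend on $\omega$, their number is at most $d$, and every model is linear in them.

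The action $\omega$ is optimal at stage $H-1$, and its risk $g(p_0)$ does not depend on $\lambda$. Hence $V_h^\star(\lambda,u)$ equals $\xi(u)/c$ plus a constant, for every $h<H$. By \eqref{xi}, for every policy $\pi$ and $h\le H-2$,
\[
(V_h^\pi-V_h^\star)(\lambda,u)\ge\Eb\Big[\xi(U_h)\,(V_{h+1}^\pi-V_{h+1}^\star)\big(\lambda\zeta(U_h),U_h\big)\Big].
\]
Since $g(p_0)\le\frac14$, inequality \eqref{slope} gives $g(p)-g(p_0)\ge(p-p_0)/2$. Let $\varXi=\prod_{h\le H-2}\xi(U_h)$ and $\lambda=\prod_{h\le H-2}\zeta(U_h)$, and let $a$ be the action at stage $H-1$. We obtain
\begin{equation}
\label{gap}
V_1^\pi-V_1^\star\ge\frac{p_0\varDelta}{2n}\,\Eb\big[\varXi\lambda\,\|a-\omega\|_1\big],\qquad\text{and}\qquad\Eb[\lambda^2]\le\Eb[\varXi\lambda]=\mu .
\end{equation}

We conclude by Assouad's argument. Let $\omega$ and $\omega'$ differ in coordinate $i$ only. The two models differ only in the last transition, where the Kullback--Leibler divergence is at most
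\[
\frac{(p-p')^2}{p'(1-p')}\le\frac{2p_0\varDelta^2\lambda^2}{n^2}.
\]
Over $K$ episodes, the divergence is at most $2p_0\varDelta^2\mu K/n^2=\frac12$. By Pinsker's inequality, the two laws of $\pi_k$ are within $\frac12$ in total variation.

The variables $U_h$ of episode $k$ are independent of $\pi_k$. Conditionally on them, the probability of $a_i\ne\omega_i$ in the first model and that of $a_i\ne\omega'_i$ in the second sum to at least $\frac12$. We average \eqref{gap} over $\omega$ and sum over $k$. For some $\omega$, this gives
\[
\Eb\big[\text{Regret}(K)\big]\ge K\cdot\frac{p_0\varDelta}{2n}\cdot\frac{\mu n}4=\frac n{32}\sqrt{\frac{\mu K}c}\ge\frac d{240}\sqrt{\frac{\chi^{H-2}K}c},
\]
where we used $n\ge d/3$.
\end{proof}

If $N$ successors are observed and a uniformly chosen one is followed, the divergence is multiplied by $N$. The proof then applies with $\varDelta/\sqrt N$ in place of $\varDelta$. For $n=1$, the kernels depend only on $(\lambda,a)$. The models are then multipattern, with the indicators of $(\lambda,a)$ and the cost as features, and the proof gives the lower bound $\frac1{80}\sqrt{\chi^{H-2}K/c}$.

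\end{document}
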